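# MONOTONICITY OR SYMMETRY: SOLVABILITY AND COMPLEXITY OF VARIATIONAL INEQUALITIES FOR LINEAR OPERATORS AND DIRECT SUMS OF LIPSCHITZ MAPPINGS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We classify the bounded linear operators $M$ on a real Hilbert space by their variational inequalities over nonempty bounded closed convex sets. Solutions exist on every such set if and only if $M$ is monotone up to a compact operator. Arbitrarily accurate approximate solutions exist on every such set if and only if this condition holds or $M$ is self-adjoint. Suppose that $M\ne M^*$ and that the negative part of $M+M^*$ has finite rank $k$. Then the worst-case number of projections needed for accuracy $\varepsilon$, on sets of diameter at most one, lies between constant multiples of $\varepsilon^{-k/4+2}$ and $\varepsilon^{-k/2-1}$. The lower bound improves to $\varepsilon^{-(k-5)/2}$ when $M-M^*$ has rank two. For the direct sum of $n$ copies of a Lipschitz mapping, the number of projections is bounded independently of $n$ if the mapping is monotone or a gradient. In every other case it is exponential in $n$ at some fixed accuracy. In particular, $v\ge u\mu^2$ is the exact condition for dimension-free solvability, over all such sets, of relaxed $(u,v)$-cocoercive and $\mu$-Lipschitz variational inequalities.

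*Key words and phrases.* variational inequality; relaxed cocoercive mapping; monotone mapping; approximate solution; oracle complexity.

## 1. INTRODUCTION

Let $H$ be a real Hilbert space, let $A:H\to H$ be a mapping, and let $C\subset H$ be nonempty, closed and convex, with metric projection $P_C$. The variational inequality $VI(C,A)$ asks for a point $x\in C$ with

$$\langle Ax,x'-x\rangle\ge0,\qquad\forall x'\in C.\tag{1.1}$$

Two classical hypotheses on a Lipschitz mapping $A$ make (1.1) tractable on every bounded $C$. If $A$ is monotone, a solution exists [2, 3], and the extragradient method [4] produces approximate solutions. If $A$ is a gradient, the projected gradient method produces approximate solutions. In both cases the number of steps does not depend on the dimension.

Many other hypotheses have been proposed. Yuan [1], for example, proves strong convergence of a viscosity method with two projection steps when $A$ is $\mu$-Lipschitz and relaxed $(u,v)$-cocoercive, that is,

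$$\langle Ax-Ax',x-x'\rangle\ge-u\|Ax-Ax'\|^2+v\|x-x'\|^2 .\tag{1.2}$$

The theorem there assumes $v>u\mu^2$, which makes $A$ strongly monotone; see the proof of [1, Lemma 2.6]. Weak Minty and semimonotonicity conditions [6, 7] do cover nonmonotone problems, but for a constrained problem they involve the constraint as well as $A$. This leaves a basic question: which hypotheses on $A$ alone allow (1.1) to be solved on every bounded convex set?

The negative results known to us construct a particular bad mapping. In infinite dimensions there are affine variational inequalities without solutions [8] and Lipschitz self-mappings of a ball without approximate fixed points [9, 10]. Exponential query lower bounds hold for unknown Lipschitz mappings on a cube [11–13]. Related hardness results for min-max problems and variational inequalities appear in [14, 15]. These results do not say which mappings are bad.

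Here we fix the mapping, give the algorithm complete knowledge of it, and let the set vary. We prove three results.

1. A bounded linear operator has solutions on all nonempty bounded closed convex sets exactly when it is monotone up to a compact operator. It has arbitrarily accurate approximate solutions on all of them exactly when it has this property or is self-adjoint (Theorem 3.2). The sufficiency statements are classical; see [5] for the first.
2. For a bounded linear operator that is not self-adjoint and has $k<\infty$ negative directions, the exponent of $1/\varepsilon$ in the number of projections lies between $k/4-2$ and $k/2+1$. It is at least $(k-5)/2$ if the skew part has rank two (Theorem 3.3).
3. If a Lipschitz mapping is neither monotone nor a gradient, then the direct sums of its copies require exponentially many projections at a fixed accuracy (Theorem 3.4).

Homogeneous quadratic conditions such as (1.2) are preserved by direct sums. The third result therefore shows that such a condition gives dimension-free tractability on all bounded convex sets only if it implies one of the two classical hypotheses.

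The main tool is Theorem 3.1. It encodes a smooth vector field, which is a gradient outside finitely many directions, in the boundary of a convex set. The operator is always $-I$ plus a skew operator of rank two. The proof uses fast oscillations in the manner of Nash [16]. The field in Lemma 2.8 adapts the hidden path of Hirsch, Papadimitriou and Vavasis [11]; see [13] for a Euclidean version at fixed accuracy. Our upper bound uses a grid in the negative directions, an idea from [17, 18].

## 2. PRELIMINARIES

We call a set *admissible* if it is nonempty, bounded, closed and convex. Derivatives are Fréchet derivatives.

**Definition 2.1.** Let $A:H\to H$ be a mapping and let $M$ be a bounded linear operator on $H$. Write $S=(M+M^*)/2=S_+-S_-$, where $S_+$ and $S_-$ are the positive and negative parts of $S$.

- (i) $A$ is *monotone* if $\langle Ax-Ax',x-x'\rangle\ge0$ for all $x,x'$.
- (ii) $A$ is a *gradient* if $A=\nabla\Phi$ for some $\Phi:H\to\mathbb R$.
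- (iii) The *index* of $M$ is the rank of $S_-$.
- (iv) $M$ is *essentially monotone* if $S_-$ is compact. Equivalently, some compact perturbation of $M$ is monotone.

**Definition 2.2.** For an admissible set $C$ and $x\in C$, put

$$g_{A,C}(x)=\sup_{x'\in C}\langle Ax,x-x'\rangle,\qquad \sigma_{A,C}(x)=\sup_{x'\in C,\ \|x'-x\|\le1}\langle Ax,x-x'\rangle .$$

A point $x\in C$ is an *$\varepsilon$-solution* if $g_{A,C}(x)\le\varepsilon$.

Consider randomized algorithms that know $A$ and learn about $C$ only by evaluating $P_C$ at points of their choice. All other computation is free. Let $N_A(\varepsilon)$ be the least worst-case number of projections with which such an algorithm returns an $\varepsilon$-solution, with probability at least $1/2$, for every admissible $C$ of diameter at most $1$. If no such algorithm exists, put $N_A(\varepsilon)=\infty$.

Both suprema are attained, by weak compactness. Moving from $x$ towards $x-Ax$ shows that

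$$x-Ax\in C\quad\Longrightarrow\quad\sigma_{A,C}(x)\ge\min\{\|Ax\|,\|Ax\|^2\}.\tag{2.1}$$

We shall transfer examples between spaces as follows. Let $Z$ be a Hilbert space, let $T:Z\to H$ be linear, bounded and bounded below, and let $K\subset Z$ be admissible. For $x^\circ\in H$ and $\lambda>0$, the set $C=x^\circ+\lambda TK$ is admissible, and

$$g_{A,C}(x^\circ+\lambda T\zeta)=\lambda\sup_{\zeta'\in K}\langle T^*A(x^\circ+\lambda T\zeta),\zeta-\zeta'\rangle .\tag{2.2}$$

Evaluating $P_C$ amounts to minimizing a known strongly convex quadratic function over $K$.

**Lemma 2.3** (Nemirovski [19]). *Let $C$ be admissible of diameter at most $1$, and let $\Psi$ be convex–concave on $C\times C$ with $\mu$-Lipschitz gradient. With $O(1+\mu/\varepsilon)$ projections, the averaged extragradient method finds $\bar x,\bar y\in C$ such that*

$$\sup_{y\in C}\Psi(\bar x,y)-\inf_{x\in C}\Psi(x,\bar y)\le\varepsilon .$$

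The Euclidean proof of this estimate applies without change in a Hilbert space.

**Lemma 2.4** (Chen and Teng [12]). *Fix $d\ge2$ and write $[n]=\{1,\dots,n\}$. Consider the functions $f:[n]^d\to\{0,\pm e_1,\dots,\pm e_d\}$ such that $x+f(x)\in[n]^d$ for all $x$, and $\|f(x)-f(x')\|_\infty\le1$ whenever $\|x-x'\|_\infty\le1$. There is $c_d>0$ such that, for all large $n$, a randomized algorithm that finds a zero of every such $f$ with probability at least $1/2$ needs at least $c_dn^{d-1}$ evaluations.*

The next lemma records the two classical upper bounds.

**Lemma 2.5.** *Let $A$ be $\mu$-Lipschitz, and either monotone or a gradient. Then $\varepsilon$-solutions exist for every admissible set and every $\varepsilon>0$. Moreover, $N_A(\varepsilon)\le c(1+\mu/\varepsilon)^2$ with an absolute constant $c$.*

*Proof.* By rescaling, it suffices to treat $\operatorname{diam}C\le1$. Put $s=1/(2\mu)$ and $x^+=P_C(x-sAx)$ for $x\in C$. The characterization of the projection gives

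$$g_{A,C}(x^+)\le3\mu\|x-x^+\|.\tag{2.3}$$

Start from $x_0=P_C0$. If $A$ is monotone, there is a solution $x^*$ [2, 3], and the iteration $x_{j+1}=P_C(x_j-sAx_j^+)$ satisfies Korpelevich's inequality [4]

$$\|x_{j+1}-x^*\|^2\le\|x_j-x^*\|^2-\tfrac34\|x_j-x_j^+\|^2 .$$

If $A=\nabla\Phi$, take $x_{j+1}=x_j^+$. Then

$$\Phi(x_{j+1})\le\Phi(x_j)-\tfrac32\mu\|x_j-x_j^+\|^2,\qquad\Phi(x_1)-\inf_C\Phi\le g_{A,C}(x_1)+\tfrac\mu2\le4\mu .$$

In both cases $\min_{j\le n}\|x_j-x_j^+\|=O(n^{-1/2})$. Now apply (2.3). $\square$

Let $Z$ be a Hilbert space with two distinguished orthonormal coordinates $p,q$. Let $J$ act by $(p,q)\mapsto(-q,p)$ on their plane and vanish on its orthogonal complement. Our model operator is

$$M_\omega=-I+\omega J.\tag{2.4}$$

**Lemma 2.6.** *Let $M$ be a bounded linear operator on $H$. In each of the following cases there is a linear map $T:Z\to H$, bounded and bounded below, with $T^*MT=M_\omega$.*

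- (i) *$M\ne M^*$ has index at least $k$, where $3\le k<\infty$; $Z=\mathbb R^{k-\nu}$ with $\nu=\min\{\lfloor k/2\rfloor,\frac12\operatorname{rank}(M-M^*)\}$; and $\omega>0$ is sufficiently small.*
- (ii) *$M\neq M^*$ is not essentially monotone, $Z=\ell_2$, and $\omega>0$ is sufficiently small.*
- (iii) *$M$ is not essentially monotone, $Z=\ell_2$, and $\omega=0$.*

*Proof.* (i) The $k$-tuples $(x_i)$ for which the matrix $(\langle Sx_i,x_j\rangle)$ is negative definite form a nonempty open set. A nonzero bilinear form cannot vanish on an open set. Hence one of these tuples satisfies $\langle(M-M^*)x_1,x_2\rangle\ne0$.

Give its span the inner product $-\langle S\cdot,\cdot\rangle$, and choose an orthonormal basis that puts the skew part of $\langle M\cdot,\cdot\rangle$ in normal form. There are $\nu'$ nonzero blocks of size two, with $1\le\nu'\le\nu$. Keep both vectors $f_1,f_2$ of the first block, ordered so that $\omega_0=\langle Mf_1,f_2\rangle>0$. Delete one vector from each other nonzero block. At least $k-\nu+1\ge3$ vectors remain.

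For $0<\omega\le\omega_0$, replace $f_2,f_3$ by the single vector $(\cos\vartheta)f_2+(\sin\vartheta)f_3$, where $\cos\vartheta=\omega/\omega_0$. The first $k-\nu$ vectors are the columns of $T$.

(ii), (iii) For some $\delta>0$, the spectral subspace $H_\delta$ of $S$ corresponding to $(-\infty,-\delta]$ is infinite-dimensional. In case (ii), start with the two columns given by (i) for $k=3$. In case (iii), start with no columns. Successively add vectors $f_j\in H_\delta$ with $\langle Mf_j,f_j\rangle=-1$ that are orthogonal to $Mf_i$ and $M^*f_i$ for all earlier $i$. The added vectors satisfy $\delta\|\sum t_jf_j\|^2\le\sum t_j^2$, so $T$ is bounded.

In all cases $\|\zeta\|^2=-\langle MT\zeta,T\zeta\rangle\le\|M\|\|T\zeta\|^2$, so $T$ is bounded below. $\square$

**Lemma 2.7.** *There is an admissible set $K\subset\ell_2$, with $0\notin K$, on which $-I$ has no solution.*

*Proof.* Identify $\ell_2$ with $L^2(1,4)$. Put $c(s)=(s-1)/3$ and

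$$K=\Big\{x:\int_1^4s\,(x-c)^2\,ds\le1\Big\}.$$

Since $\int_1^4 sc^2\,ds=13/4$, we have $0\notin K$. A solution $x$ would therefore lie on the boundary and satisfy $x=\lambda s(x-c)$ for some $\lambda\ge0$. This gives

$$\int_1^4\frac{s\,c(s)^2}{(\lambda s-1)^2}\,ds=1 .$$

The integral is at least $13/4$ for $\lambda<1/4$, infinite for $1/4\le\lambda<1$, and at most $5/6$ for $\lambda\ge1$. Hence there is no solution. $\square$

A *line* in a Hilbert space $W$ is a finite or infinite sequence $\ell_0=0,\ell_1,\dots$ of at least two points, called *labels*, with norms at most $2$ and mutual distances at least $1$. The last label of a finite line is denoted by $\ell_m$. We regard $\mathbb C$ as a real plane with orthonormal basis $e_1,e_2$.

**Lemma 2.8.** *There are absolute constants $b,R\ge1$ and $\gamma\in(0,1]$ with the following property. Let $V=\mathbb C\oplus W\oplus W$, with points $y=(z,w_1,w_2)$, and let $D=\{y:\|y\|\le R\}$. Every line in $W$ determines smooth functions $U,a_1,a_2$ on $V$, bounded by $b$ on $D$ together with their first two derivatives, such that:*

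- (i) *the field $G=\nabla U+a_1e_1+a_2e_2$ satisfies $\sigma_{G,D}(y)\ge\gamma$ for all $y\in D$, except possibly when the line is finite and $\|w_1-\ell_m\|<1/2$;*
- (ii) *within distance $1/20$ of a point $(\hat z,\hat w_1,\hat w_2)$, the three functions are determined by the labels at distance less than $1/2$ from $\hat w_1$ or $\hat w_2$, together with their predecessors and successors, if any. There are at most two such labels.*

*Proof.* Fix a smooth nondecreasing function $\psi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Let $\mathcal I=(-1,\infty)$ for an infinite line and $\mathcal I=(-1,2\pi m+1)$ for a finite one. Define $\eta=(\eta_1,\eta_2):\mathcal I\to W\oplus W$ by

$$\eta_i(s)=\sum_j\psi\big(2(s-2\pi j)-1-i\big)(\ell_{j+1}-\ell_j),\qquad i=1,2,$$

where the sum runs over consecutive pairs of labels. Write $s=2\pi j+s'$ with $-\pi\le s'<\pi$. Then

$$\eta_2(s)=\ell_j\ \text{ if }s'\le\tfrac32,\qquad\eta_1(s)=\ell_{j+1}\ \text{ if }s'\ge\tfrac32.\tag{2.5}$$

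Thus $\|\eta(s)\|\ge1$ for $s\ge2$. Also, values of $\eta$ at distinct parameters that are congruent modulo $2\pi$ are at least $1$ apart.

Write $w=(w_1,w_2)$, and consider the tube of points $(re^{is},w)$ with $s\in\mathcal I$ and

$$\rho:=\big((r-1)^2+\|w-\eta(s)\|^2\big)^{1/2}<\tfrac12 .$$

By the separation just noted, $(s,r,w)$ are uniquely determined smooth coordinates on the tube.

Choose smooth functions $\chi$ and $\beta$ of $\rho$ as follows. The function $\chi$ equals $1$ on $[0,0.2]$ and $0$ on $[0.3,\infty)$. The function $\beta$ equals $-1$ on $[0,0.1]$, equals $1$ on $[0.2,0.3]$, is nonnegative on $[0.3,0.4]$, and vanishes on $[0.4,\infty)$. For a small absolute constant $\delta>0$, fixed below, put $\theta(s)=\psi(s/\delta+2)$. If the line is finite, multiply $\theta$ by $\psi(2\pi m-s)$.

Let $y_0=(1,0,0)$ and $U_0(y)=\frac12\|y-y_0\|^2$. On the tube define

$$U=U_0+\theta(s)\chi(\rho)\big(\tfrac12\rho^2-U_0\big),\qquad G=\nabla U+\Gamma\theta(s)\beta(\rho)\nabla s .$$

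Outside the tube put $U=U_0$ and $G=\nabla U_0$. Here $\Gamma$ is an absolute constant with $\Gamma\ge1+|\partial_sU|$ on the tube. Since $\nabla s=(iz/r^2,0,0)$, the field $G$ has the required form.

The derivatives of $\eta$ have absolute bounds, and $\chi,\beta$ are constant near $0$. Hence all the functions are smooth, with bounds independent of $W$ and of the line. In particular, $\|y-G(y)\|\le R$ on $V$ for an absolute constant $R$. By (2.1), assertion (i) follows once $\|G\|$ is bounded below by an absolute constant outside the exceptional set.

On the tube, $\|G\|^2=\|G_\perp\|^2+G_s^2/r^2$, where

$$G_\perp=\nabla_{(r,w)}U,\qquad G_s=\partial_sU+\Gamma\theta\beta .$$

*Case 1: $|s|\le2\delta$.* Here $\eta=0$ and

$$U=\tfrac12\rho^2+(1-\theta\chi)\,r(1-\cos s).$$

Thus $G_\perp=(r-1,w)+O(\delta^2)$. Fix $\delta\le0.1$ so small that $\|G_\perp\|\ge0.05$ whenever $\rho\ge0.1$. For $\rho\le0.1$,

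$$G_s=(1-\theta)r\sin s-\theta'r(1-\cos s)-\Gamma\theta\le-\tfrac12\sin\delta,$$

because $\theta'\ge0$ here, and $\theta<1$ only when $s\le-\delta$.

*Case 2: $s\ge2\delta$, and $s\le2\pi m-1$ if the line is finite.* Here $\theta=1$.

- If $\rho\le0.1$ or $0.2\le\rho\le0.3$, then $|G_s|\ge1$.
- If $0.1\le\rho\le0.2$, then $\|G_\perp\|=\rho$.
- If $\rho\ge0.3$ and $s\le2$, then $G_s\ge r\sin s\ge\frac12\sin2\delta$.
- If $\rho\ge0.3$ and $s\ge2$, then $\|G_\perp\|\ge\|w\|\ge\frac12$.

For a finite line, the tube points with $s\ge2\pi m-1$ have $\eta(s)=(\ell_m,\ell_m)$ and belong to the exceptional set. At all remaining points of $V$ we have $G(y)=y-y_0$. These points lie outside the fixed neighborhood of $y_0$ covered by Case 1. This proves (i).

For (ii), note that the modifications of $U_0$ and $\nabla U_0$ are supported in $\{\rho\le0.4\}$. At a point of this set within distance $1/20$ of $(\hat z,\hat w_1,\hat w_2)$, the label in (2.5) is within $0.45$ of $\hat w_1$ or $\hat w_2$. That label, its neighbors and $\arg z$ determine $\eta(s)$ and $\theta(s)$. $\square$

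## 3. MAIN RESULTS

We begin with the encoding theorem. For a Hilbert space $V$, write the points of $Z=\mathbb R^3\oplus V$ as $\zeta=(t,p,q,y)$, and let $M_\omega$ be given by (2.4).

**Theorem 3.1.** *Let $l\in\mathbb N$, $b\ge1$ and $\gamma\in(0,1]$. There are positive constants $\omega_1,c_1,C_1$, depending only on $l,b,\gamma$, with the following property.*

*Fix a Hilbert space $V$, orthonormal vectors $e_1,\dots,e_l\in V$, an admissible set $D\subset\{\|y\|\le R\}$ with $R\ge1$, and $\omega\in(0,\omega_1]$. Let*

$$G=\nabla U+\sum_{j=1}^la_je_j,$$

*where $U,a_1,\dots,a_l$ are $C^2$ functions on $V$, bounded by $b$ on $D$ together with their first two derivatives. These functions determine an admissible set $K_G\subset\mathbb R^3\times D$, contained in $\{\|\zeta\|\le C_1R\}$, such that:*

- (i) *if $\zeta=(t,p,q,y)\in K_G$ and $\sigma_{G,D}(y)\ge\gamma$, then $g_{M_\omega,K_G}(\zeta)\ge c_1\omega^2$;*
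- (ii) *for every continuous strongly convex function $Q$ on $Z$ there is $y_Q\in D$, independent of $U$ and the $a_j$, such that the minimizer of $Q$ over $K_G$ is determined by the values of $U$ and the $a_j$ within distance $1/20$ of $y_Q$.*

*Proof.* The proof has four steps.

*Step 1. Approximation of $G$ by a gradient plus one term $X\nabla Y$.* Write $y_j=\langle y,e_j\rangle$. For $\Lambda\ge1$ put

$$X_j=2\Lambda^{-j/2}a_j\cos(\Lambda^jy_j),\qquad Y_j=\Lambda^{-j/2}\sin(\Lambda^jy_j),$$

$$X=\sum_jX_j,\qquad Y=\sum_jY_j,\qquad h=-\sum_j\frac{a_j\sin(2\Lambda^jy_j)}{2\Lambda^j}-\sum_{i<j}X_iY_j .$$

The identity $2\cos^2\vartheta-\cos2\vartheta=1$ gives

$$X\nabla Y+\nabla h-\sum_ja_je_j=-\sum_j\frac{\sin(2\Lambda^jy_j)}{2\Lambda^j}\nabla a_j+\sum_{i>j}X_i\nabla Y_j-\sum_{i<j}Y_j\nabla X_i .$$

On $D$ we have

$$|X_j|\le2b\Lambda^{-j/2},\quad|Y_j|\le\Lambda^{-j/2},\quad\|\nabla X_j\|\le4b\Lambda^{j/2},\quad\|\nabla Y_j\|\le\Lambda^{j/2}.$$

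The error therefore has norm at most $4bl^2\Lambda^{-1/2}$. Fix $\Lambda=(16bl^2/\gamma)^2$. Then

$$\|\nabla U+\nabla h+X\nabla Y-G\|\le\gamma/4\quad\text{on }D.\tag{3.1}$$

Let $b_1\ge1$, depending only on $l,b,\gamma$, bound $|X|$, $|Y|$, $\|\nabla X\|$ and $\|\nabla Y\|$ on $D$.

*Step 2. Replacement of $X\nabla Y$ by a linear skew term.* For $\xi=(p,q,y)$ in

$$E=[-b_1,b_1]\times[-2b_1,2b_1]\times D,$$

define

$$\phi(\xi)=U(y)+h(y)+\tfrac12(p-X(y))^2+\tfrac12(q-Y(y))^2+\tfrac12pq,\qquad F(\xi)=\nabla\phi(\xi)+\tfrac12J\xi .$$

The components of $F$ are

$$F_p=p-X,\qquad F_q=q-Y+p,$$

$$F_y=\nabla U+\nabla h+X\nabla Y-F_p\nabla X-(F_q-F_p)\nabla Y .$$

We claim that

$$\sigma_{G,D}(y)\ge\gamma\quad\Longrightarrow\quad\sigma_{F,E}(\xi)\ge\gamma_1:=\Big(\frac{\gamma}{12b_1}\Big)^2.\tag{3.2}$$

We have $|p-F_p|\le b_1$ and $|q-F_q|\le2b_1$. If $|F_p|$ or $|F_q|$ is at least $\gamma/(12b_1)$, then moving that coordinate alone, as in (2.1), proves (3.2). Otherwise (3.1) gives $\|F_y-G(y)\|\le\gamma/2$, and moving $y$ alone gives $\sigma_{F,E}(\xi)\ge\gamma/2$.

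*Step 3. Absorption of $\nabla\phi$ into the boundary of a convex set.* The function $\phi$ and its first two derivatives are bounded on $E$ in terms of $l,b,\gamma$. Choose $\omega_1\le1/2$ so small that $\kappa=2\omega$ satisfies

$$\kappa|\phi|,\quad\kappa\|\nabla\phi\|,\quad\kappa\|\nabla^2\phi\|\ \le10^{-4}\quad\text{on }E.\tag{3.3}$$

Put $R_1=R+3b_1+1$, so that $\|\xi\|\le R_1-1$ on $E$. Define

$$K_G=\big\{\zeta=(t,\xi):\ \xi\in E,\ t\ge R_1,\ \|\zeta\|^2+2\kappa\phi(\xi)\le4R_1^2\big\}.$$

By (3.3), this set is admissible and lies in the ball of radius $3R_1\le C_1R$, where $C_1=9b_1+6$. It is described by $\xi\in E$ and $R_1\le t\le\tau(\xi)$, where

$$\tau(\xi)=\big(4R_1^2-\|\xi\|^2-2\kappa\phi(\xi)\big)^{1/2}\in[\sqrt3R_1,\sqrt5R_1].$$

Since $\nabla\tau=-(\xi+\kappa\nabla\phi)/\tau$, the function $\tau$ is $1$-Lipschitz on $E$.

Let $\zeta=(t,\xi)\in K_G$, let $\xi'\in E$, and put $\zeta'=(\tau(\xi'),\xi')\in K_G$. Then

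$$\begin{aligned}
\langle-\zeta,\zeta-\zeta'\rangle&=\tfrac12\big(\|\zeta'\|^2-\|\zeta\|^2-\|\zeta'-\zeta\|^2\big)\\
&=\kappa\big(\phi(\xi)-\phi(\xi')\big)+\tfrac12\big(\tau(\xi)^2-t^2\big)-\tfrac12\|\xi'-\xi\|^2-\tfrac12\big(\tau(\xi')-t\big)^2 .
\end{aligned}$$

Since $t\le\tau(\xi)\le3t$,

$$\tfrac12\big(\tau(\xi')-t\big)^2\le\big(\tau(\xi)-t\big)^2+\|\xi'-\xi\|^2\le\tfrac12\big(\tau(\xi)^2-t^2\big)+\|\xi'-\xi\|^2 .$$

By (3.3), we also have

$$\kappa\big(\phi(\xi)-\phi(\xi')\big)\ge\kappa\langle\nabla\phi(\xi),\xi-\xi'\rangle-\tfrac12\|\xi'-\xi\|^2.$$

Combining these relations and adding $\omega\langle J\xi,\xi-\xi'\rangle$, we obtain

$$\langle M_\omega\zeta,\zeta-\zeta'\rangle\ge\kappa\langle F(\xi),\xi-\xi'\rangle-2\|\xi-\xi'\|^2.\tag{3.4}$$

Suppose that $\sigma_{G,D}(y)\ge\gamma$. By (3.2), there is $\hat\xi\in E$ with $\|\hat\xi-\xi\|\le1$ and $\langle F(\xi),\xi-\hat\xi\rangle\ge\gamma_1$. Taking $\xi'=\xi+\frac14\kappa\gamma_1(\hat\xi-\xi)$ in (3.4) gives $g_{M_\omega,K_G}(\zeta)\ge\kappa^2\gamma_1^2/8$. This proves (i) with $c_1=\gamma_1^2/2$.

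*Step 4. Minimization over $K_G$ uses only local information.* The set

$$K^0=\{\zeta=(t,\xi):\ \xi\in E,\ t\ge R_1,\ \|\zeta\|\le2R_1\}$$

does not depend on $U$ or the $a_j$. Let $\zeta^0$ and $\zeta$ minimize $Q$ over $K^0$ and $K_G$, respectively. Suppose that $\|\zeta-\zeta^0\|>1/20$. By (3.3), their midpoint $\bar\zeta$ satisfies

$$\|\bar\zeta\|^2\le4R_1^2+10^{-4}-\tfrac1{1600}<4R_1^2-2\cdot10^{-4}.$$

Hence $\bar\zeta\in K^0\cap K_G$, and so $Q(\bar\zeta)\ge\max\{Q(\zeta),Q(\zeta^0)\}$. This contradicts strict convexity.

Let $y_Q$ be the last component of $\zeta^0$. We have shown that $\zeta$ is the minimizer of $Q$ over $K_G\cap\{\|y-y_Q\|\le1/20\}$. The value $\phi(p,q,y)$ depends on $U$ and the $a_j$ only through their values at $y$. This proves (ii). $\square$

**Theorem 3.2.** *Let $M$ be a bounded linear operator on a real Hilbert space.*

- (i) *If $M$ is essentially monotone, then $VI(C,M)$ has a solution for every admissible $C$.*
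- (ii) *If $M$ is not essentially monotone and $M=M^*$, then $\inf_Cg_{M,C}=0$ for every admissible $C$, but some admissible $C$ admits no solution.*
- (iii) *If $M$ is not essentially monotone and $M\ne M^*$, then $\inf_Cg_{M,C}>0$ for some admissible $C$.*

*Proof.* (i) Since $S_-$ is compact, the function $x\mapsto\langle Mx,x-x'\rangle$ is weakly lower semicontinuous on $C$ for each $x'\in C$. The sets $\{x\in C:\langle Mx,x-x'\rangle\le0\}$ are therefore weakly compact. Any finitely many of them intersect, by the finite-dimensional existence theorem [3] applied to the convex hull of the corresponding points $x'$. A point in their common intersection is a solution.

(ii) The first assertion follows from Lemma 2.5. For the second, take $T$ from Lemma 2.6(iii) and $K$ from Lemma 2.7. By (2.2), there is no solution on $TK$.

(iii) Apply Lemma 2.8 to the infinite line in $W=\ell_2$ that consists of $0$ followed by an orthonormal sequence. Then $\sigma_{G,D}\ge\gamma$ throughout $D$. Choose $\omega>0$ small enough for both Theorem 3.1 and Lemma 2.6(ii), and let $C=TK_G$. By (2.2) and Theorem 3.1(i), $g_{M,C}\ge c_1\omega^2$ throughout $C$. $\square$

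For self-adjoint $M$, Lemma 2.5 gives $N_M(\varepsilon)=O(\varepsilon^{-2})$ whatever the index. For every other operator, the index governs the exponent.

**Theorem 3.3.** *Let $M\ne M^*$ be a bounded linear operator of finite index $k$, and put $\nu=\min\{\lfloor k/2\rfloor,\frac12\operatorname{rank}(M-M^*)\}$. There are $c_M,C_M>0$ such that*

$$c_M\,\varepsilon^{-(k-\nu-4)/2}\le N_M(\varepsilon)\le C_M\,\varepsilon^{-k/2-1},\qquad0<\varepsilon\le1.\tag{3.5}$$

*If $M\ne M^*$ has infinite index, then $N_M(\varepsilon)$ grows faster than every power of $1/\varepsilon$ as $\varepsilon\to0$.*

*Proof.* *Step 1. The upper bound.* Put $L=S_-^{1/2}$ and $x_0=P_C0$. In the $k$-dimensional range of $L$, choose a $\sqrt\varepsilon$-net of the ball with center $Lx_0$ and radius $\|L\|$. It can be chosen with $O(\varepsilon^{-k/2})$ points. For each net point $a$, the function

$$\Psi_a(x,y)=\langle Mx,x-y\rangle+\|Lx-a\|^2$$

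is convex in $x$ and affine in $y$, and

$$\sup_{y\in C}\Psi_a(x,y)=g_{M,C}(x)+\|Lx-a\|^2 .$$

With $O(1/\varepsilon)$ projections, Lemma 2.3 gives a pair $(\bar x_a,\bar y_a)$ such that

$$g_{M,C}(\bar x_a)-\varepsilon\le\Psi_a(\bar x_a,\bar y_a)\le\inf_{x\in C}\sup_{y\in C}\Psi_a(x,y)+\varepsilon .$$

A solution $x^*$ exists by Theorem 3.2(i), and some net point is within $\sqrt\varepsilon$ of $Lx^*$. For that point the right-hand side is at most $2\varepsilon$. Return the point $\bar x_a$ for which $\Psi_a(\bar x_a,\bar y_a)$ is least. It is a $3\varepsilon$-solution. Replacing $\varepsilon$ by $\varepsilon/3$ proves the upper bound.

*Step 2. A field associated with a discrete problem.* We always have $N_M(\varepsilon)\ge1$. For the lower bound we may therefore assume that $d=k-\nu-3\ge2$ and that $\varepsilon$ is small.

Fix a smooth function $\varphi\ge0$, supported in $[-3/4,3/4]$, with $\sum_{j\in\mathbb Z}\varphi(s-j)=1$. For $f$ as in Lemma 2.4, put $D=[1,n]^d$ and

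$$G(y)=-\sum_{x\in[n]^d}f(x)\prod_{i=1}^d\varphi(y_i-x_i).$$

This field has the form required by Theorem 3.1, with $U=0$, $l=d$, $R=n\sqrt d$, and $b$ depending only on $d$.

Let $y\in D$, and suppose that no grid point with positive weight at $y$ is a zero of $f$. These grid points are at mutual $\ell_\infty$-distance at most $1$, so no two of them carry opposite vectors. Hence $\sum_i|G_i(y)|=1$, and $|G_i(y)|\ge1/d$ for some $i$.

If $G_i(y)<0$, one of these points has $f(x)=e_i$. Then $x_i\le n-1$, so $y+e_i/4\in D$. Similarly, $y-e_i/4\in D$ if $G_i(y)>0$. In both cases

$$\sigma_{G,D}(y)\ge\gamma:=\frac1{4d}.\tag{3.6}$$

*Step 3. The reduction.* Fix $\omega$ small enough for Theorem 3.1 and Lemma 2.6(i), and let $T:\mathbb R^{d+3}\to H$ be given by that lemma. Neither $\omega$ nor $T$ depends on $n$ or $f$. Put

$$\lambda=\big(2\|T\|C_1n\sqrt d\big)^{-1},\qquad C=\lambda TK_G .$$

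Then $\operatorname{diam}C\le1$. Choose the largest $n$ for which $\varepsilon<\lambda^2c_1\omega^2$. This $n$ is of order $\varepsilon^{-1/2}$.

By (2.2), (3.6) and Theorem 3.1(i), an $\varepsilon$-solution on $C$ yields a point $y$ within $\ell_\infty$-distance $3/4$ of a zero of $f$. That zero is then found with at most $2^d$ evaluations. By Theorem 3.1(ii), each projection onto $C$ can be computed exactly from at most $2^d$ values of $f$. Lemma 2.4 gives

$$2^d\big(N_M(\varepsilon)+1\big)\ge c_dn^{d-1},$$

which proves the lower bound.

Steps 2 and 3 use only that the index is at least $k$. Since $k-\nu\ge k/2$, the last assertion follows by taking $k$ arbitrarily large. $\square$

We turn to nonlinear mappings. For a Lipschitz mapping $A:H\to H$, let $A_n$ act on the Hilbert direct sum $H^n$, and let $A_\infty$ act on $L^2(0,1;H)$, by

$$A_n(x_1,\dots,x_n)=(Ax_1,\dots,Ax_n),\qquad(A_\infty x)(s)=A(x(s)).$$

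**Theorem 3.4.** *Let $A:H\to H$ be $\mu$-Lipschitz, and let $c$ be the constant of Lemma 2.5.*

- (i) *$VI(C,A_\infty)$ has a solution for every admissible $C$ if and only if $A$ is monotone.*
- (ii) *If $A$ is monotone or a gradient, then $N_{A_n}(\varepsilon)\le c(1+\mu/\varepsilon)^2$ for all $\varepsilon>0$ and $1\le n\le\infty$.*
- (iii) *If $A$ is neither monotone nor a gradient, then there is $\varepsilon_0>0$ such that $N_{A_n}(\varepsilon_0)\ge2^{n/5}$ for all large finite $n$. Moreover, $A_\infty$ has no $\varepsilon_0$-solution on some admissible set of diameter at most $1$.*

*Proof.* The Lipschitz constant, monotonicity and the property of being a gradient all pass from $A$ to $A_n$ and $A_\infty$. Hence (ii) follows from Lemma 2.5, and the sufficiency in (i) follows from [2, 3].

*Step 1. Necessity in (i).* Suppose that $A$ is not monotone. Then some Lipschitz function $\alpha(s)=\langle A(a+se),e\rangle$ has a negative derivative at some point. After translating $a$ and scaling $e$, we may assume that $\alpha'(0)=-1$.

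Let $\mathsf g_1,\mathsf g_2,\dots$ be independent standard Gaussian variables on $(0,1)$, and define $\Theta t=(\sum_jt_j\mathsf g_j)e$ for $t\in\ell_2$. Rotation invariance gives, for $t\ne0$,

$$\Theta^*A_\infty(a+\Theta t)=\bar\alpha(\|t\|)\,t,\qquad\bar\alpha(r)=\frac{\mathbb E[\alpha(r\mathsf g_1)\mathsf g_1]}r.\tag{3.7}$$

Subtracting $\alpha(0)$ and using dominated convergence, we see that $\bar\alpha(r)\to-1$ as $r\to0$. Take $K$ from Lemma 2.7. For small $\lambda>0$, the mapping (3.7) is at every point of $\lambda K$ a positive multiple of $-I$. By (2.2), $A_\infty$ has no solution on $a+\lambda\Theta K$.

*Step 2. Linearization.* From now on, assume also that $A$ is not a gradient. Then $A$ has nonzero circulation around some triangle, since otherwise $x\mapsto\int_0^1\langle A(sx),x\rangle\,ds$ would be a potential.

Let $\Pi$ be the two-dimensional subspace parallel to that triangle. By Rademacher's theorem and Green's formula, there is a point $a'$ such that the mapping $x\mapsto P_\Pi A(a'+x)$ on $\Pi$ has a derivative $B\ne B^*$ at $0$.

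For $n\ge2k+2$, $x\in\Pi$ and $t\in\mathbb R^k$, define a point $x^\circ\in H^n$ and a new linear map $\Theta$ by

$$x^\circ+\Theta(x,t)=(a'+x,\ a'-x,\ a+t_1e,\ a-t_1e,\ \dots,\ a+t_ke,\ a-t_ke,\ 0,\dots,0).$$

The constant terms cancel in pairs, so

$$\Theta^*A_n\big(x^\circ+\Theta(x,t)\big)=2(Bx,-t)+o(\|(x,t)\|).$$

The remainder is uniform in $k$ and $n$, because $|t_j|\le\|t\|$ for all $j$.

Apply Lemma 2.6(i), with $3$ in place of $k$, to the operator $2(B\oplus-I_3)$. Extend the resulting map by $2^{-1/2}I$ on the remaining coordinates, and compose with $\Theta$. For every sufficiently small $\omega>0$ and every $k\ge3$, this gives an injective linear map $T:\mathbb R^{k-1}\to H^n$ with

$$T^*A_n(x^\circ+T\zeta)=M_\omega\zeta+o(\|\zeta\|).\tag{3.8}$$

For fixed $\omega$, the norm of $T$ and the remainder are bounded uniformly in $k$ and $n$.

For $n=\infty$, let $x^\circ+\Theta(x,t)$ equal $a'+x$ on $(0,\frac14)$, $a'-x$ on $(\frac14,\frac12)$, and $a+(\sum_jt_j\mathsf g_j(2s-1))e$ at $s\in(\frac12,1)$. By (3.7), the corresponding linearization is $\frac12(Bx,-t)$. The same argument gives (3.8), with a map $T$ on $\ell_2$ that is bounded and bounded below.

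*Step 3. The sets.* Let $G$ be the field that Lemma 2.8 associates with a line in $W$. For finite $n$, take $W=\mathbb R^d$, where $d=\lfloor(n-14)/4\rfloor$, and $k=2d+6$. The space $Z$ of Theorem 3.1 then has dimension $2d+5=k-1$. For $n=\infty$, take $W=\ell_2$.

Fix a sufficiently small $\omega$, and put $C=x^\circ+\lambda TK_G$. All the sets $K_G$ lie in a ball whose radius is an absolute constant. Hence (2.2) and (3.8) give

$$g_{A_n,C}(x^\circ+\lambda T\zeta)=\lambda^2\big(g_{M_\omega,K_G}(\zeta)+o(1)\big)\qquad(\lambda\to0),$$

uniformly in $n$, in the line and in $\zeta\in K_G$. Fix $\lambda$ so small that $\operatorname{diam}C\le1$ and the term $o(1)$ is at most $c_1\omega^2/2$ in absolute value. Put $\varepsilon_0=\lambda^2c_1\omega^2/4$.

By Theorem 3.1(i) and Lemma 2.8(i), an infinite line gives a set without $\varepsilon_0$-solutions. This proves the assertion about $A_\infty$. For a finite line, every $\varepsilon_0$-solution satisfies $\|w_1-\ell_m\|<1/2$ and thus identifies the last label.

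*Step 4. Counting projections.* Fix a maximal $1$-separated subset, containing $0$, of the ball of radius $2$ in $\mathbb R^d$. By comparison of volumes it has $m+1\ge2^d$ points. Form a line by ordering the nonzero points uniformly at random.

A *label query* returns the predecessor and successor of a label, if they exist. By Theorem 3.1(ii) and Lemma 2.8(ii), two label queries determine any projection onto $C$. An algorithm that uses $N$ projections therefore yields a procedure that makes at most $2N+1$ label queries and queries $\ell_m$ with probability at least $1/2$.

Suppose that $j<m/2$ queries have been made, none of them at $\ell_m$. The revealed links divide the labels into at least $m+1-2j$ chains. The chain containing $0$ comes first, and all orders of the other chains are equally likely. The next query therefore hits $\ell_m$ with conditional probability at most $1/(m-2j)$.

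It follows that fewer than $m/4$ queries succeed with probability less than $1/2$. Hence $2N+1\ge(2^d-1)/4$, which gives $N\ge2^{n/5}$ for all large $n$. $\square$

**Corollary 3.5.**

- (i) *Let a class of Lipschitz mappings on real Hilbert spaces be closed under finite direct sums. Then all its members are monotone, or all are gradients, or it contains a mapping $A$, and all the sums $A_n$ with $n<\infty$, for which the conclusion of Theorem 3.4(iii) holds.*
- (ii) *Let $u,v,\mu>0$. If $v\ge u\mu^2$, then every relaxed $(u,v)$-cocoercive and $\mu$-Lipschitz mapping $A:H\to H$ has a solution on every admissible set, and $N_A(\varepsilon)\le c(1+\mu/\varepsilon)^2$. If $v<u\mu^2$, then there are $\varepsilon_0>0$ and, for all large $n$, linear mappings of this class on $\mathbb R^{2n}$ that require at least $2^{n/5}$ projections for accuracy $\varepsilon_0$. In that case there is also a linear mapping of this class on $\ell_2$ with no $\varepsilon_0$-solution on some admissible set.*

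*Proof.* (i) The direct sum of a nonmonotone member and a member that is not a gradient is neither monotone nor a gradient.

(ii) If $v\ge u\mu^2$, then (1.2) implies monotonicity. Otherwise choose $\vartheta\in(\pi/2,\pi)$ with $\mu\cos\vartheta+u\mu^2\ge v$, and let $A$ be $\mu$ times the rotation of $\mathbb R^2$ through $\vartheta$. All the mappings $A_n$, $1\le n\le\infty$, belong to the class, and $A$ is neither monotone nor a gradient. Apply Theorem 3.4(iii), and identify $L^2(0,1;\mathbb R^2)$ with $\ell_2$. $\square$

**Remark 3.6.** The lower bounds concern the worst admissible set, accessed through its projection. They do not exclude efficient methods on special sets or under joint hypotheses on $A$ and $C$. Theorem 3.4 classifies the direct sums of a nonlinear mapping, and makes no claim about a single copy. In Theorem 3.3 the two exponents differ by $\nu/2+3$. The leading term $k/2$ is thus exact when the rank of $M-M^*$ stays bounded, while for general $M$ the exact exponent remains open.
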